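# The Exact Rate of Robust Risk Minimization under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The aim of statistical learning is to choose, from $N$ samples, a hypothesis whose risk is close to the best in its class. When the losses are heavy-tailed or some samples are corrupted, it is natural to minimize a robust estimate of the risk. However, in general the optimal fast rate has only been reached by tournaments and related methods, which compare hypotheses in pairs. In this paper we prove that minimizing a risk estimate cannot reach this rate, and we find the best rate it can reach. Under the Bernstein condition and $\nu$ moments of the loss, the best rule that scores each hypothesis by its own losses has rate exponent $\nu/(\nu+1)$, while tournaments have exponent $1$. Our bounds match up to constants. The lower bound holds for arbitrary scores and needs no outliers. The upper bound improves the best known exponent under four moments from $3/4$ to $4/5$. We also show that, under two moments, median-of-means minimization is limited to exponent $1/2$ for every number of blocks.

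## 1 Introduction

Statistical learning is the problem of choosing a hypothesis $f$ from a class $\mathcal F$, after observing $N$ samples, so that the excess risk $\mathcal E(f)=\mathbb E\ell_f-\min_{g\in\mathcal F}\mathbb E\ell_g$ is small. Here $\ell_f$ is the loss of $f$ on a random data point. For bounded losses, empirical risk minimization (ERM) attains the slow rate $N^{-1/2}$ on a finite class. It attains the fast rate $N^{-1}$ under the Bernstein condition [2, 3], which says that hypotheses with nearly optimal risk have nearly the same losses as the optimal one.

With heavy tails these guarantees no longer hold at high confidence, and a single outlier can destroy them. Two remedies are in use.

The first replaces the empirical mean by a robust mean estimator and minimizes the result. Examples use the median [19], Catoni's estimator [6] and the median-of-means (MOM) [12]. We call such rules *risk minimizers*. They give each hypothesis one number, computed from its own losses.

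The second remedy estimates *differences* of risks robustly, and then solves a min-max problem or runs a tournament [1, 11, 14]. These methods attain the fast rate.

The guarantees for risk minimizers are weaker. Those of [6, 12] have order $N^{-1/2}$. Mathieu and Minsker [16] improved the exponent to $2/3$ for losses with two moments, and to $3/4$ for losses with four. To reach exponent $1$, they added a second stage that estimates differences. Are these exponents a defect of the analysis, or of the particular estimators, or is comparing hypotheses in pairs necessary? To our knowledge this question has remained open.

In this paper we answer it. We determine the best excess risk of any risk minimizer, and the range of parameters in which tournaments are strictly better.

### 1.1 Contributions

We allow a risk minimizer to use any function of a hypothesis's losses as its score. The function need not be monotone, symmetric or computable, and it may depend on the hypothesis.

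- **(Lower bound)** Under the Bernstein condition and $\nu$ moments, no risk minimizer has exponent better than $\nu/(\nu+1)$. Thus the exponent $2/3$ of [16] is optimal for the whole family. For large classes this holds at constant confidence and without outliers. For monotone scores, the barrier $2/3$ already appears in one-dimensional least squares.

- **(Algorithm and guarantees)** Minimizing a Huber estimate with a small threshold matches the lower bound, including a logarithmic factor. The same exponent holds for infinite classes. Under a Bernstein condition with exponent $\beta$, risk minimizers are minimax optimal if and only if $\nu(1-\beta)\ge 2-\beta$.

- **(Standard estimators)** Under two moments, a score that estimates the risk with sub-Gaussian accuracy can only give the slow rate, up to a logarithm. MOM minimization has the slow rate however many blocks it uses.

### 1.2 Related work

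Estimation by pairwise tests goes back to Le Cam and Birgé; see [4]. For heavy-tailed regression, Audibert and Catoni [1] introduced a min-max estimator, and Lugosi and Mendelson [14] introduced MOM tournaments. The min-max MOM estimator of Lecué and Lerasle [11] also tolerates outliers, and [8] extends it to Lipschitz convex losses. See [13] for a survey and [20] for recent work on regression without a variance.

Risk minimizers are studied in [6, 12, 16]. Minsker [18] shows that smoothed MOM minimizers converge at the parametric rate for a fixed regular problem as $N\to\infty$. Our bounds are uniform over problems, so the two results are compatible. Fast rates for ERM with unbounded losses, under additional conditions, appear in [9]. Our upper bound uses Huber's estimator [10] and standard localization [2].

The closest earlier impossibility result is due to Yohai and Zamar [22]. They bound from below the asymptotic bias, under contamination, of regression estimators that minimize a monotone functional of the distribution of absolute residuals. Our lower bound is for finite samples, and needs neither monotonicity nor contamination. Its proof uses the cyclic argument behind the voting paradox [21]. At constant confidence it also uses concentration in Hamming distance, which was applied to poisoning attacks in [15].

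## 2 Notation

We write $[n]=\{1,\dots,n\}$, and $d_H$ is the Hamming distance. Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on the parameters $\nu,\beta,B$ of Assumption 1. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. We write $P_N$ for the average over the sample before corruption.

## 3 Problem formulation

Let $Z$ be a random data point and $\mathcal F$ a countable class. Each $f\in\mathcal F$ has an integrable loss $\ell_f=\ell_f(Z)$, and $f^*$ minimizes $\mathbb E\ell_f$. Put $D_f=\ell_f-\ell_{f^*}$, so that $\mathcal E(f)=\mathbb ED_f$.

**Definition 1 ($\eta$-corrupted samples).** Points $Z_1,\dots,Z_N$ are drawn i.i.d. An adversary inspects them and replaces at most $\eta N$ of them. We write $\boldsymbol\ell_f\in\mathbb R^N$ for the losses of $f$ on the resulting sample. The case $\eta=0$ is allowed.

**Definition 2 (Risk minimizer).** A risk minimizer is given by measurable scores $\Phi_f:\mathbb R^N\to\mathbb R$, one for each $f$. It returns
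$$\hat f\in\arg\min_{f\in\mathcal F}\Phi_f(\boldsymbol\ell_f),$$
with ties broken by a fixed order on $\mathcal F$. The scores may depend on all problem parameters. They may also depend on a random seed that is independent of the data and known to the adversary.

This definition includes penalized rules, since the score may depend on $f$.

**Assumption 1.** For some $\nu\ge1$, $\beta\in[0,1]$ and $B\ge1$,
$$\mathbb E|\ell_{f^*}-\mathbb E\ell_{f^*}|^\nu\le B,\qquad \mathbb ED_f^2\le B\,\mathcal E(f)^\beta\quad\text{for all } f\in\mathcal F .$$

The second inequality is the Bernstein condition, and $\beta=1$ is its usual form. Define
$$\gamma=2-\beta,\qquad \kappa=\max\{\gamma,\ 1+\gamma/\nu\},\qquad \lambda=\kappa-\gamma .$$
Then $0\le\lambda\le1\le\gamma$, and $\lambda>0$ exactly when $\nu(1-\beta)<2-\beta$. In particular, $\lambda>0$ whenever $\beta=1$.

For a class of $M\ge2$ hypotheses and a failure probability $\delta$, define
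$$\alpha=\frac{\log(M/\delta)}{N},\qquad \epsilon=\eta+\frac{\alpha}{\log(1/\alpha)} .$$
Throughout, we assume that $\delta\le1/100$ and that $\alpha+\eta\le c$ for a sufficiently small $c$. This forces $N\ge1/c$.

A rule *achieves* $r$ if $\Pr[\mathcal E(\hat f)>r]\le\delta$ for every problem with $M$ hypotheses that satisfies Assumption 1, and for every adversary. Let $\rho_{\rm all}$ be the infimum of the values achieved by arbitrary rules. Let $\rho_{\rm rm}$ be the infimum for risk minimizers.

## 4 Our Algorithm

The min-max tournament of [11] splits the sample into an odd number $K$ of blocks of equal size. Let $\mathrm{MOM}_K(v)$ be the median of the block averages of a vector $v$. The tournament returns
$$\hat f\in\arg\min_f\max_g\ \mathrm{MOM}_K(\boldsymbol\ell_f-\boldsymbol\ell_g).\tag{1}$$
MOM minimization is the risk minimizer with $\Phi_f=\mathrm{MOM}_K$. The two rules differ because the median is not linear.

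### 4.1 Huber objective

For $T>0$, let $\psi(x)=\max\{-T,\min\{x,T\}\}$. Our score is Huber's location estimate
$$H_T(v)=\min\Big\{\mu\in\mathbb R:\ \sum_{i=1}^N\psi(v_i-\mu)\le0\Big\}.$$
The sum is continuous and nonincreasing in $\mu$, and it vanishes at $H_T(v)$.

> **Algorithm 1: Huber risk minimization**
>
> **Input:** loss vectors $(\boldsymbol\ell_f)_{f\in\mathcal F}$. **Parameter:** target excess risk $r\in(0,1]$.
>
> 1. Set $T=64B^2r^{1-\kappa}$.
> 2. Output a hypothesis that minimizes $H_T(\boldsymbol\ell_f)$.

**Remark.** *For $\nu=2$ and $\beta=1$ we will take $T\asymp\epsilon^{-1/3}$. Accurate mean estimation calls for a much larger threshold, near $\epsilon^{-1/2}$. Our score is therefore a biased estimate of the risk. Nearly optimal hypotheses share most of this bias, so it has little effect on their order.*

**Computational considerations.** Each score can be computed by sorting, in $O(N\log N)$ operations. The cost of the outer minimization depends on the class, and we do not study it.

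## 5 Theoretical results

We first recall the rate of tournaments. We then give the lemmas behind our upper and lower bounds, followed by the main theorem. All proofs are in the appendices.

### 5.1 The rate of tournaments

The following benchmark is standard; compare [8, 11, 14]. We prove it in our setting for completeness.

**Proposition 5.1.** *We have $\rho_{\rm all}\asymp(\alpha+\eta)^{1/\gamma}$, and the tournament (1) attains this rate.*

### 5.2 Main results

For the upper bound, we reduce a comparison of two Huber scores to an average of bounded variables. Define
$$\phi_z(u)=\min_{|m|\le T/2}\big[\psi(z+u-m)-\psi(z-m)\big],\qquad U_f=\phi_{\ell_{f^*}-\mathbb E\ell_{f^*}}(D_f).$$
Each $\phi_z$ is nondecreasing and $1$-Lipschitz, with $\phi_z(0)=0$. Also $|U_f|\le\min\{|D_f|,2T\}$.

**Lemma 5.2.** *Suppose that Assumption 1 holds. Let $r$ and $T$ be as in Algorithm 1, and let $\eta\le r/(16T)$.*

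*(a) If $\mathcal E(f)\ge r$, then $\mathbb EU_f\ge\mathcal E(f)/2$.*

*(b) With probability at least $1-e^{-N/128}$, every $f$ with $H_T(\boldsymbol\ell_f)\le H_T(\boldsymbol\ell_{f^*})$ satisfies $P_NU_f\le r/4$.*

For the lower bound, we place the losses on a ladder. A suboptimal hypothesis is usually one rung above the optimal one. Suppose that it falls to the bottom rung on the few samples where the optimal one is at the top. Its loss vector is then a cyclic rotation of the optimal loss vector. No score can increase at every step of a cycle.

Formally, assume that $\lambda>0$ and $\epsilon N\ge\log N$. With $C_0=128e^{129}$, set
$$q=\epsilon/C_0,\qquad k=\epsilon N/64,\qquad r_0=q^{1/\kappa},\qquad a=r_0^{1-\gamma}/32.\tag{2}$$
Let $J$ be an even integer in $[r_0^{-\lambda},2r_0^{-\lambda}]$. Let $W_1,\dots,W_N$ be i.i.d., equal to each $j\in[J]$ with probability $q$, and equal to $0$ otherwise. We use two shifts of $W$.

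- The vector $W^+$ replaces every nonzero entry $j$ by $\min\{j+1,J\}$.
- The rotation $\sigma W$ does the same, except that it replaces $J$ by $1$.

In the *ladder problem*, $\mathcal F=[M]$ and a data point is its own list of $M$ losses. One hypothesis $I$ has loss vector $aW$. Every other hypothesis $g$ has loss vector $aW^g$. The vector $W^g$ is obtained from $W^+$ by replacing each nonzero entry, with probability $J^{-2}$, by a uniform element of $[J]$. All these replacements are independent.

**Lemma 5.3.** *The ladder problem satisfies Assumption 1 with $B=1$ and $f^*=I$. Every $g\ne I$ has $\mathcal E(g)\ge r_0/128$. Every hypothesis has a nonnegative loss with $\mathbb E\ell_f^\nu\le1$.*

Let $\Omega$ be the event that each $j\in[J]$ occurs at most $k/2$ times in $W$. Call $w\in\{0,\dots,J\}^N$ *reachable* if it has the same zero entries as $W$ and $d_H(w,W^+)\le k$.

Given a risk minimizer, label the hypotheses in its tie-breaking order. Write $(g,w)\prec(f,w')$ if $(\Phi_g(aw),g)$ precedes $(\Phi_f(aw'),f)$ lexicographically.

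**Lemma 5.4.** *Let $(I,G)$ be a uniformly random ordered pair of distinct hypotheses, independent of $W$. Let $A$ be the event that $\Omega$ holds and that $(G,w)\prec(I,W)$ for some reachable $w$. Then $\Pr[A]\ge1/(2J)$. If $\epsilon\ge CN^{-2/3}$, then $\Pr[A]\ge1/10$.*

**Lemma 5.5.** *Condition on $I$ and on $W\in\Omega$. Suppose that a fraction $\zeta$ of the hypotheses $g\neq I$ are each assigned a reachable vector $w_g$. There is an adversary that leaves $\boldsymbol\ell_I$ unchanged and for which, with conditional probability at least $\zeta\delta^{1/4}/2$, one of these hypotheses has $\boldsymbol\ell_g=aw_g$. If $\eta<\epsilon/2$, this adversary corrupts nothing.*

These lemmas give our main result.

**Theorem 5.6.** *If $\nu(1-\beta)\ge2-\beta$, then*
$$\rho_{\rm rm}\asymp\rho_{\rm all}\asymp(\alpha+\eta)^{\frac1{2-\beta}} .$$
*If $\nu(1-\beta)<2-\beta$, then*
$$\rho_{\rm rm}\asymp\Big(\eta+\frac{\alpha}{\log(1/\alpha)}\Big)^{\frac{\nu}{\nu+2-\beta}} .$$
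*In the second case the upper bound always holds, and the lower bound holds under either of the following conditions:*

- *(R1) $\delta\le1/N$ and $\epsilon N\ge\log N$;*
- *(R2) $\epsilon\ge CN^{-2/3}$.*

*Algorithm 1 attains both upper bounds.*

**The size of the gap.** For $\beta=1$, the exponents are as follows.

| Rule | Two moments | Four moments | $\nu$ moments |
|---|---|---|---|
| Risk minimizer of [16], upper bound | $2/3$ | $3/4$ | |
| Best risk minimizer, exact | $2/3$ | $4/5$ | $\nu/(\nu+1)$ |
| Tournament | $1$ | $1$ | $1$ |

No finite number of moments closes the gap.

**The range of the lower bound.** Condition (R1) covers two hypotheses and no outliers once $\log(1/\delta)\ge\log^2N$. Condition (R2) covers constant confidence and no outliers once $\log M\ge CN^{1/3}\log N$.

Some such condition is needed. For $M=2$, $\eta=0$ and $\beta=1$, Chebyshev's inequality shows that ERM achieves $B/(N\delta)$. When $\lambda>0$, we do not determine the exact rate outside (R1) and (R2).

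**Infinite classes.** Let $\xi_1,\dots,\xi_N$ be independent random signs. Let $\bar r\geq 0$ be any number such that
$$\mathbb E\sup_{f:\,\mathcal E(f)\le u}\frac1N\sum_{i=1}^N\xi_iD_f(Z_i)\le\frac u{64}\qquad\text{for all }u\ge\bar r .$$
This is the usual localized complexity of the class.

**Theorem 5.7.** *Let $\mathcal F$ be a countable class satisfying Assumption 1, and put $\alpha=\log(2/\delta)/N$. Take $T$ as in Algorithm 1, with $r=C(\alpha+\eta)^{1/\kappa}$. With probability at least $1-\delta$, every $f$ with $H_T(\boldsymbol\ell_f)\le H_T(\boldsymbol\ell_{f^*})$ satisfies $\mathcal E(f)\le\max\{\bar r,r\}$.*

For $\beta=1$ and $\nu=4$, the excess risk is at most $\bar r+C(\alpha+\eta)^{4/5}$. Only the optimal hypothesis needs four moments.

### 5.3 Further lower bounds

Call a score $\Phi$ *$\omega$-accurate* if $\Pr[|\Phi(V)-\mathbb EV_1|\le\omega]\ge3/4$ whenever $V$ has i.i.d. entries of variance at most $1$. The next theorem shows that estimating the risk well conflicts with minimizing it well.

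**Theorem 5.8.** *Let $\nu=2$ and $\beta=1$, and assume (R1).*

*(a) Suppose that all hypotheses use the same $\omega$-accurate score, where $\epsilon^{1/2}\le\omega\le\epsilon^{1/3}$. Then the risk minimizer does not achieve $c\,\epsilon/\omega$.*

*(b) For every odd $K$ dividing $N$, MOM minimization does not achieve $c\sqrt{\epsilon+K/N}$.*

Without outliers, a sub-Gaussian mean estimator tuned to failure probability $\delta/M$, such as Catoni's [7], is $C\sqrt\alpha$-accurate. By part (a), its minimizer cannot improve on $\sqrt\alpha/\log(1/\alpha)$, even under the Bernstein condition.

Convexity of the class does not remove the gap. Call $\Phi$ *monotone* if it is nondecreasing in each coordinate.

**Theorem 5.9.** *Define $\epsilon$ with $M=2$, and assume (R1). Consider the losses $\ell_\theta=(Y-\theta X)^2$ for $\theta\in\mathbb R$. There is a law of $(X,Y)\in\mathbb R^2$ with*
$$\mathbb EXY=0,\qquad \mathbb EY^4\le1,\qquad \mathbb EX^4\le C(\mathbb EX^2)^2,\qquad \mathcal E(\theta)\ge c\,\epsilon^{2/3}\theta^2,$$
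*and an adversary, such that every monotone score satisfies*
$$\Pr\big[\Phi(\boldsymbol\ell_3)\le\Phi(\boldsymbol\ell_\theta)\ \text{for all }|\theta|<1\big]>\delta .$$
*If $\Phi$ increases strictly whenever all its arguments do, the inequality between the scores is strict.*

Under these moment conditions, tournaments have excess risk $O(\alpha+\eta)$ [11, 14].

Finally, one might tune the score from the data, or use a selection rule that is not transitive. This does not help if the pairing of the losses is discarded.

**Theorem 5.10.** *Let $\lambda>0$, $M=2$ and $\epsilon\ge CN^{-1/2}$. No rule that sees only the two empirical distributions of the entries of $\boldsymbol\ell_1$ and $\boldsymbol\ell_2$ achieves $c\,\epsilon^{\nu/(\nu+2-\beta)}$.*

## 6 Conclusion

A risk minimizer orders loss vectors along a line, and heavy-tailed problems can ask it to respect a cycle. This costs a polynomial factor exactly when $\nu(1-\beta)<2-\beta$. Two questions remain: the exact rate for small classes at moderate confidence, and whether Theorem 5.9 holds without monotonicity.

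## A Proof of Proposition 5.1

**Upper bound.** Let $K$ be the smallest odd integer above $32(\alpha+\eta)N$. Use blocks of size $n=\lfloor N/K\rfloor\asymp1/(\alpha+\eta)$.

Fix $f$. By Chebyshev's inequality, a block average of $D_f$ before corruption is below $\mathcal E(f)-\sqrt{8B\mathcal E(f)^\beta/n}$ with probability at most $1/8$. By Hoeffding's inequality, this happens in fewer than $K/4$ blocks, except with probability $e^{-K/32}\le\delta/M$. The outliers meet fewer than $K/4$ blocks.

Put $r=(32B/n)^{1/\gamma}$. With probability at least $1-\delta$, every $f$ therefore satisfies
$$\mathrm{MOM}_K(\boldsymbol\ell_f-\boldsymbol\ell_{f^*})\ge\mathcal E(f)-\tfrac12\sqrt{r^\gamma\mathcal E(f)^\beta}\ge\mathcal E(f)/2-r .$$
Since $\mathrm{MOM}_K$ is an odd function, the objective in (1) is at most $r$ at $f^*$. At $\hat f$ it is at least $\mathcal E(\hat f)/2-r$. Hence $\mathcal E(\hat f)\le4r$.

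**Lower bound.** We first record an inequality that is used again later:
$$p\ge(\delta/M)^{1/4}\quad\Longrightarrow\quad 1-(1-p)^{M-1}\ge1-e^{-(\delta/2)^{1/4}}\ge\delta^{1/4}/2 .\tag{3}$$

Let $\pi=\max\{\alpha,\eta\}/8$. Give one hypothesis $I$ zero loss. Give every other hypothesis, independently, the loss $\pi^{1/\gamma-1}$ with probability $\pi$, and zero otherwise. For $g\ne I$ we have $\mathcal E(g)=\pi^{1/\gamma}$ and $\mathbb ED_g^2=\mathcal E(g)^\beta$.

Suppose that $\alpha\ge\eta$, and take $I$ uniform on $[M]$. A given $g\ne I$ has zero loss on the whole sample with probability at least $e^{-2\pi N}=(\delta/M)^{1/4}$. Given the data, $I$ is uniform among the hypotheses with zero loss throughout. By (3), every rule errs with probability at least $\delta^{1/4}/4>\delta$.

Suppose that $\eta>\alpha$, and take $I$ uniform on $\{1,2\}$. By Markov's inequality, with probability at least $7/8$ the adversary can erase all nonzero losses of the other member of $\{1,2\}$. The data then carry no information about $I$. Every rule errs with probability at least $7/16$. ∎

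## B Proof of Lemma 5.2

Write $z=\ell_{f^*}-\mathbb E\ell_{f^*}$. We have $\nu(\kappa-1)\ge\gamma$ and $r\le1$, so Markov's inequality gives
$$\Pr[|z|>T/4]\le B(4/T)^\nu\le r^\gamma/(16B).\tag{4}$$

**(a)** If $|z|\le T/4$ and $|D_f|\le T/4$, then $U_f=D_f$. In all cases $U_f$ lies between $0$ and $D_f$. Write $\mathcal E=\mathcal E(f)\ge r$. By the Cauchy–Schwarz inequality, (4), and $\kappa-1\ge1-\beta$,
$$\begin{aligned}\mathcal E-\mathbb EU_f&\le\mathbb E\big[|D_f|\mathbf 1\{|z|>T/4\}\big]+\mathbb E\big[|D_f|\mathbf 1\{|D_f|>T/4\}\big]\\&\le\tfrac14\sqrt{\mathcal E^\beta r^\gamma}+4B\mathcal E^\beta/T\ \le\ \mathcal E/4+\mathcal E/16 .\end{aligned}$$

**(b)** By (4) and Hoeffding's inequality, with probability at least $1-e^{-N/128}$ at most $N/8$ of the original samples have $|z|>T/4$. Since $\eta\le1/16$, at least $13N/16$ entries of $\boldsymbol\ell_{f^*}$ then lie within $T/4$ of $\mathbb E\ell_{f^*}$.

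Consider the sum that defines $\hat\mu=H_T(\boldsymbol\ell_{f^*})$. At $\mu=\mathbb E\ell_{f^*}+T/2$ it is at most $-\frac{13N}{16}\cdot\frac T4+\frac{3N}{16}T<0$. In the same way, it is positive at $\mu=\mathbb E\ell_{f^*}-T/2$. Hence $|\hat\mu-\mathbb E\ell_{f^*}|\le T/2$.

If $H_T(\boldsymbol\ell_f)\le\hat\mu$, then
$$\sum_{i=1}^N\big[\psi(\boldsymbol\ell_{f,i}-\hat\mu)-\psi(\boldsymbol\ell_{f^*,i}-\hat\mu)\big]\le0 .$$
An uncorrupted term is at least $U_f(Z_i)$. A corrupted term is at least $-2T\ge U_f(Z_i)-4T$. Thus $P_NU_f\le4T\eta\le r/4$. ∎

## C Proofs of Lemmas 5.3, 5.4 and 5.5

We begin with three estimates. They use only $\epsilon N\ge\log N$ and $J\le C\epsilon^{-1/2}$. The latter holds for the ladder problem, because $J\le2q^{-\lambda/\kappa}\le2q^{-1/2}$.

First, since $1/N\le\epsilon\le c$,
$$J\le1/\epsilon\qquad\text{and}\qquad J\le N^{3/4}/20 .\tag{5}$$
Second, Chernoff's bound gives
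$$\Pr[\Omega^c]\le J(2eNq/k)^{k/2}=Je^{-\epsilon N}\le J/N\le1/80 .\tag{6}$$
This remains true if each level has probability less than $q$.

Third, suppose that $\eta<\epsilon/2$. Then $\epsilon\le2\alpha/\log(1/\alpha)$. Also $\log(1/\epsilon)\le2\log(1/\alpha)$, so $\epsilon\log(1/\epsilon)\le4\alpha$. Therefore
$$\eta<\epsilon/2\quad\Longrightarrow\quad\epsilon^{4k}\ge e^{-\alpha N/4}=(\delta/M)^{1/4}.\tag{7}$$

**Proof of Lemma 5.3.** Put $\pi=Jq$. Since $q=r_0^{\gamma+\lambda}$, we have $r_0^\gamma\le\pi\le2r_0^\gamma\le1$.

Given that it is nonzero, $W_i$ is uniform on $[J]$. A uniform replacement therefore contributes zero to $\mathbb ED_g$. Hence
$$\mathcal E(g)=(1-J^{-2})(J-1)qa\ge\pi a/4\ge r_0/128,$$
$$\mathbb ED_g^2\le\pi a^2+\pi J^{-2}(Ja)^2\le r_0^\beta/256\le\mathcal E(g)^\beta .$$
Finally, $Ja\le r_0^{1-\kappa}/16=r_0^{-\gamma/\nu}/16$. So every hypothesis has $\mathbb E\ell_f^\nu\le\pi(Ja)^\nu\le2\cdot16^{-\nu}$. Centering multiplies this bound by at most $2^\nu$, which leaves it below $1$. ∎

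**Proof of Lemma 5.4.** Condition on the seed of the rule, if it has one. On $\Omega$ we have $d_H(\sigma W,W^+)\le k/2$, so $\sigma W$ is reachable.

*The first bound.* Let $X_t=(I,\sigma^tW)$ for even $t$, and $X_t=(G,\sigma^tW)$ for odd $t$. Since $J$ is even, $X_J=X_0$.

Consecutive terms involve different hypotheses, so one of them precedes the other. The relations $X_t\prec X_{t+1}$ cannot hold for all $t<J$, because $\prec$ is transitive and irreflexive. Thus $X_{t+1}\prec X_t$ for at least one $t<J$.

The map $(I,G,W)\mapsto(G,I,\sigma W)$ preserves both the joint law and the event $\Omega$. The $J$ events $\Omega\cap\{X_{t+1}\prec X_t\}$ therefore have the same probability, and they cover $\Omega$. The event for $t=0$ is contained in $A$. Hence $\Pr[A]\ge\Pr[\Omega]/J\ge1/(2J)$.

*The second bound.* If $\epsilon\ge CN^{-2/3}$ with $C$ large enough, then $k\ge17J$.

Condition on the set $S=\{i:W_i\ne0\}$, and suppose that $|S|\le Jk$. This holds on $\Omega$. Both $W$ and $\sigma W$ are now uniform on $[J]^S$. For each $f$, let $t_f$ be a conditional median of $\Phi_f(aW)$.

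With probability $1/2$, the pair $(t_G,G)$ precedes $(t_I,I)$ lexicographically. Fix such $I$ and $G$. The set
$$Q=\{w\in[J]^S:\Phi_G(aw)\le t_G\}$$
has probability at least $1/2$. Concentration in Hamming distance gives
$$\Pr[d_H(\sigma W,Q)\ge k/2]\le2e^{-k/(8J)}\le1/4 .$$
Also $\Phi_I(aW)\ge t_I$ with probability at least $1/2$. So with probability at least $1/4$, some $w$ within distance $k/2$ of $\sigma W$ satisfies $(G,w)\prec(I,W)$.

On $\Omega$, this $w$ is reachable. By (6),
$$\Pr[A]\ge\tfrac18\Pr[|S|\le Jk]-\Pr[\Omega^c]\ge\tfrac18\cdot\tfrac{79}{80}-\tfrac1{80}\ge\tfrac1{10}.\qquad∎$$

**Proof of Lemma 5.5.** We may assume that $\zeta>0$. On $\Omega$, the vector $W$ has at most $Jk/2$ nonzero entries.

Suppose that $\eta\ge\epsilon/2$. Fix one hypothesis $g$ with an assigned vector. The expected number of replaced entries in $W^g$ is at most $k/(2J)\le k/4$. With probability at least $3/4$, at most $k$ entries are replaced, and then $d_H(W^g,w_g)\le2k\le\eta N$. The adversary changes these losses of $g$, and nothing else. This suffices, since $3/4\ge\zeta\delta^{1/4}/2$.

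Suppose that $\eta<\epsilon/2$. A nonzero entry of $W^g$ takes any given value in $[J]$ with probability at least $J^{-3}$. It agrees with $W^+$ with probability at least $1-J^{-2}$. Note that $(1-J^{-2})^J\ge1/J$. By (5) and (7),
$$\Pr[W^g=w_g\mid W]\ge(1-J^{-2})^{Jk/2}J^{-3k}\ge J^{-4k}\ge p:=(\delta/M)^{1/4}.$$
These events are conditionally independent over $g$. At least one of them occurs with probability at least
$$1-(1-p)^{\zeta(M-1)}\ge\zeta\big(1-(1-p)^{M-1}\big)\ge\zeta\delta^{1/4}/2 .$$
The first step is concavity in $\zeta$, and the second is (3). ∎

## D Proofs of Theorems 5.6 and 5.7

**Upper bounds in Theorem 5.6.** Let $C_1$ be a large constant. Run Algorithm 1 with $r^\kappa=C_1(\alpha+\eta)$ if $\lambda=0$, and with $r^\kappa=C_1\epsilon$ if $\lambda>0$. Then $r\le1$. Also $r/T=r^\kappa/(64B^2)\ge16\eta$, so Lemma 5.2 applies.

Fix $f$ with $\mathcal E=\mathcal E(f)\ge r$. If $P_NU_f\le r/4$, then $\mathbb EU_f-P_NU_f\ge\mathcal E/4$. Apply Bennett's inequality with $b=4T$ and $v=B\mathcal E^\beta$. This event has probability at most
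$$\exp\Big(-\frac{N\mathcal E}{32T}\log\Big(1+\frac{T\mathcal E^{1-\beta}}B\Big)\Big)\le\exp\Big(-\frac{Nr^\kappa}{2048B^2}\big(1+\lambda\log(1/r)\big)\Big).$$

We claim that this is at most $e^{-2\alpha N}$ when $C_1$ is large. For $\lambda=0$ this is immediate. For $\lambda>0$, we have $\log(1/r)\ge\log(1/\epsilon)/(2\kappa)$ once $\epsilon\le C_1^{-2}$. Moreover $\epsilon\log(1/\epsilon)\ge\alpha$, because $\epsilon\ge\alpha/\log(1/\alpha)$ and $x\log(1/x)$ increases on $(0,1/e)$. The claim follows.

By Lemma 5.2(b) and a union bound, the failure probability is at most $Me^{-2\alpha N}+e^{-N/128}\le\delta$.

**Lower bounds in Theorem 5.6.** For $\lambda=0$, use $\rho_{\rm rm}\ge\rho_{\rm all}$ and Proposition 5.1.

Let $\lambda>0$. Both (R1) and (R2) imply $\epsilon N\ge\log N$. Consider the ladder problem with $I$ uniform on $[M]$.

Given the seed, $I$ and $W\in\Omega$, let $\zeta$ be the fraction of hypotheses $g\ne I$ that have a reachable $w_g$ with $(g,w_g)\prec(I,W)$. Then $\mathbb E[\zeta\mathbf 1_\Omega]=\Pr[A]$. If any such $g$ has $\boldsymbol\ell_g=aw_g$, the rule does not return $I$. Lemma 5.5 therefore gives
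$$\Pr[\hat f\ne I]\ge\delta^{1/4}\Pr[A]/2 .$$

Under (R1), Lemma 5.4 and (5) bound this below by $5\delta^{1/4}N^{-3/4}>\delta$. Under (R2), it is at least $\delta^{1/4}/20>\delta$. Some fixed value of $I$ has at least this failure probability. By Lemma 5.3, a failure costs at least $r_0/128\asymp\epsilon^{1/\kappa}$. ∎

**Proof of Theorem 5.7.** Take $r^\kappa=C_1(\alpha+\eta)$ with $C_1$ large, so that Lemma 5.2 applies. For $j\ge1$, put
$$u_j=2^j\max\{r,\bar r\},\qquad S_j=\sup_{f:\,\mathcal E(f)\le u_j}(\mathbb EU_f-P_NU_f).$$

The maps $\phi_z$ are $1$-Lipschitz and do not depend on $f$. Symmetrization and contraction therefore give $\mathbb ES_j\le u_j/32$. By Bousquet's inequality, except with probability $\exp(-2^j\alpha N)$,
$$S_j\le\frac{u_j}{16}+\sqrt{2Bu_j^\beta\,2^j\alpha}+\frac{16}3T\,2^j\alpha\le\frac{u_j}8 .$$
The last step uses $u_j^\gamma\ge2^jr^\kappa\ge2^jC_1\alpha$ and $T\alpha\le64B^2r/C_1$.

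These exceptional probabilities sum to at most $\delta/2$. Also $e^{-N/128}\le\delta/2$. Work on the event where all the bounds on $S_j$ and the conclusion of Lemma 5.2(b) hold.

Suppose that $H_T(\boldsymbol\ell_f)\le H_T(\boldsymbol\ell_{f^*})$ and $u_j/2<\mathcal E(f)\le u_j$ for some $j\ge1$. Lemma 5.2 gives $S_j\ge\mathcal E(f)/4>u_j/8$, a contradiction. ∎

## E Proof of Theorem 5.8

**(a)** Keep $q$ and $k$ from (2), and now set
$$h=\frac1{8\omega},\qquad \pi=h^{-2},\qquad J=\lceil\pi/q\rceil,\qquad \Delta=\frac{2\omega}J .$$
Then $J\le C\epsilon^{-1/3}$ and $\Delta\asymp\epsilon/\omega$. Let $W_i$ equal each $j\in[J]$ with probability $\pi/J\le q$, and $0$ otherwise. Define $\Omega$ as before. Estimates (5)–(7) hold.

For $0\le t\le J$, define
$$V_i^t=h\mathbf 1\{W_i>t\}+2t\Delta .$$
These variables have variance at most $1$. The mean of $V^0_i$ is $8\omega$, and $V_i^J=4\omega$. By accuracy, $\Phi(V^0)>\Phi(V^J)$ with probability at least $1/2$. Hence some fixed $t\in[J]$ satisfies
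$$\Pr\big[\Omega\text{ and }\Phi(V^t)<\Phi(V^{t-1})\big]\ge1/(4J).$$

Let $f^*$ have the losses $V^{t-1}$. Let every other hypothesis $g$ have the losses
$$V_i^{t-1}+2\Delta-h\mathbf 1\{W_i=t\}\chi_{g,i},$$
where the $\chi_{g,i}$ are independent Bernoulli variables with mean $\omega$. Since $h\pi/J=4\Delta$,
$$\mathcal E(g)=(2-4\omega)\Delta\ge\Delta,\qquad \mathbb ED_g^2\le4\Delta^2+4\omega h\Delta\le\Delta .$$
So Assumption 1 holds.

If $\chi_{g,i}=1$ whenever $W_i=t$, then $\boldsymbol\ell_g=V^t$. On $\Omega$, this concerns at most $k/2$ samples. When $\eta\ge\epsilon/2$, the adversary can enforce it. Otherwise it has conditional probability at least $\omega^{k/2}\ge\epsilon^{4k}$ for each $g$. By (3) and (7), it then occurs for some $g$ with probability at least $\delta^{1/4}/2$.

The rule therefore errs with probability at least $\delta^{1/4}/(8J)$. This exceeds $\delta$ by (5) and (R1).

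**(b)** Let $n=N/K$. By Chebyshev's inequality for each block and Markov's inequality for the number of bad blocks, $\mathrm{MOM}_K$ is $4/\sqrt n$-accurate. If $K\le\epsilon N$, apply part (a) with $\omega=4\sqrt\epsilon$. It remains to prove a lower bound of $c/\sqrt n$.

Put $\pi=1-2^{-1/n}$, so that $1/2\le n\pi\le1$, and put $\Delta=1/(8\sqrt n)$. Let $\chi$ and $\chi'$ be independent Bernoulli variables with means $\pi$ and $\Delta/2$. For all $g\ne f^*$, set
$$\ell_{f^*}=\sqrt n\,\chi,\qquad \ell_g=\sqrt n\,\chi(1-\chi')+2\Delta .$$
Then $\operatorname{Var}\ell_{f^*}\le1$, $\mathcal E(g)\ge\Delta$ and $\mathbb ED_g^2\le4\Delta^2+\Delta/2\le\Delta$.

Call a block occupied if it contains a sample with $\chi=1$. Each block is occupied with probability $1/2$. Thus exactly $(K+1)/2$ blocks are occupied with probability at least $1/(2\sqrt K)$.

Given this, the first occupied block contains exactly one such sample with probability $2n\pi(1-\pi)^{n-1}\ge1/2$. That sample has $\chi'=1$ with probability $\Delta/2$.

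When all three events occur, $\mathrm{MOM}_K(\boldsymbol\ell_{f^*})\ge1/\sqrt n=8\Delta$, while $\mathrm{MOM}_K(\boldsymbol\ell_g)=2\Delta$. So the rule errs with probability at least $1/(64\sqrt N)>\delta$. ∎

## F Proof of Theorem 5.9

Take $W$, $J$ and $\Omega$ from Section 5.2, with $\nu=2$ and $\beta=1$. Then $J\asymp q^{-1/3}$ and $Jq\le1/2$. Put $b=q^{1/6}$. Let $\chi_i$ be independent Bernoulli variables with mean $J^{-3}$, and define
$$(X_i,Y_i)=\begin{cases}(x,\ 3x)&\text{if }W_i=0,\\(2Jb,\ 6Jb)&\text{if }W_i=J\text{ and }\chi_i=1,\\(-b,\ (4W_i+1)b)&\text{otherwise.}\end{cases}$$

We choose $x>0$ so that $\mathbb EXY=0$, which means
$$3x^2(1-Jq)=qb^2\big[2J^2+3J-J^{-3}(12J^2+4J+1)\big].$$
The bracket lies between $J^2$ and $4J^2$, so $x^2\asymp q^{2/3}$. It follows that
$$\mathbb EX^2\gtrsim q^{2/3},\qquad \mathbb EX^4\le x^4+17qJb^4\lesssim q^{4/3},\qquad \mathbb EY^4\le81x^4+qJ(6Jb)^4\lesssim1 .$$
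Multiply $b$ and $x$ by a small constant to obtain $\mathbb EY^4\le1$. Since $\mathcal E(\theta)=\theta^2\mathbb EX^2$, the law has the stated properties.

Write $v(w)=(16b^2w_i^2)_{i\le N}$. Suppose that $\chi_i=1$ whenever $W_i=J$. Inspecting the three cases gives, in every coordinate,
$$\boldsymbol\ell_3\le v(\sigma W),\qquad \boldsymbol\ell_\theta>v(W)\quad\text{for all }|\theta|<1 .\tag{8}$$

Fix $W\in\Omega$. If $\eta\ge\epsilon/2$, the adversary can enforce (8) by replacing at most $k/2$ samples. Otherwise (8) holds with conditional probability at least $J^{-3k/2}\ge\delta^{1/4}/2$, by (5) and (7).

The sequence $\Phi(v(\sigma^tW))$ has period $J$, so it cannot increase strictly at every step. The rotation preserves $\Omega$ and the law of $W$. Hence
$$\Pr\big[\Omega\text{ and }\Phi(v(\sigma W))\le\Phi(v(W))\big]\ge1/(2J).$$
This event and (8) hold together with probability at least $\delta^{1/4}/(4J)>\delta$. Monotonicity then gives both claims. ∎

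## G Proof of Theorem 5.10

Use the ladder problem, with $I$ uniform on $\{1,2\}$. Let $n_j$ be the number of entries of $W$ equal to $j$.

In $\sigma W$ these counts are shifted cyclically. So $\sigma W$ can be turned into a vector $w$ with the same empirical distribution as $W$ by changing at most $\sum_{j\in[J]}|n_j-Nq|$ nonzero entries.

This sum has expectation at most $J\sqrt{Nq}\le2\sqrt N$. With probability at least $3/4$ it is at most $8\sqrt N$, which is at most $k/2$ when $\epsilon\ge CN^{-1/2}$. Thus, with probability at least $1/2$, the event $\Omega$ holds and $w$ is reachable.

By Lemma 5.5, the two empirical loss distributions then coincide with overall probability at least $\delta^{1/4}/4$. The construction does not depend on which hypothesis is labelled $I$. When the distributions coincide, the input to the rule is therefore independent of $I$.

The rule errs with probability at least $\delta^{1/4}/8>\delta$. By Lemma 5.3, an error costs at least $r_0/128$. ∎

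## H Background

The first four results can be found in [5], and the last in [17].

**Hoeffding's and Chernoff's bounds.** Let $S$ be binomial with parameters $n$ and $p$. For $t\ge0$, we have $\Pr[S\ge n(p+t)]\le e^{-2nt^2}$. For $x\ge np$, we have $\Pr[S\ge x]\le(enp/x)^x$.

**Bennett's inequality.** Let $X_1,\dots,X_N$ be i.i.d. and centered, with $X_i\le b$ and $\mathbb EX_i^2\le v$. For $t>0$,
$$\Pr\Big[\frac1N\sum_iX_i\ge t\Big]\le\exp\Big(-\frac{Nt}{2b}\log\Big(1+\frac{bt}v\Big)\Big).$$

**Symmetrization and contraction.** For a countable class of integrable functions $g$ and independent random signs $\xi_i$,
$$\mathbb E\sup_g(\mathbb Eg-P_Ng)\le2\,\mathbb E\sup_g\frac1N\sum_i\xi_ig(Z_i).$$
For $1$-Lipschitz maps $\phi_i$ with $\phi_i(0)=0$ and a set $\mathcal T\subseteq\mathbb R^N$,
$$\mathbb E\sup_{t\in\mathcal T}\sum_i\xi_i\phi_i(t_i)\le\mathbb E\sup_{t\in\mathcal T}\sum_i\xi_it_i .$$

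**Bousquet's inequality.** Let $S=\sup_g(\mathbb Eg-P_Ng)$, where $g$ ranges over a countable class that contains the zero function. Suppose that $|g-\mathbb Eg|\le b$ and $\operatorname{Var}g\le v$ for all $g$. With probability at least $1-e^{-x}$,
$$S\le2\,\mathbb ES+\sqrt{2vx/N}+4bx/(3N).$$

**Concentration in Hamming distance.** Let $X$ have $n$ independent coordinates. For every measurable set $Q$ and every $u>0$,
$$\Pr[X\in Q]\cdot\Pr[d_H(X,Q)\ge u]\le e^{-u^2/(2n)} .$$
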